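# The Price of Malicious Users in Heterogeneous Rank Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active ranking algorithms for heterogeneous crowds save queries by moving them to the users who appear most accurate. A malicious user can exploit this by answering well until it is trusted. We determine the sample complexity of exact ranking, including its leading constant, when the honest users have unknown and unequal accuracies and $t$ further users collude adaptively. For $N$ items, the regret against an oracle that knows the best honest user is
$$N\sum_{k\le t}\frac1k\Big(\frac1{D_k}-\frac1{D_1}\Big)\pm O(N\log\log N),$$
where $D_k$ is the Kullback–Leibler divergence supplied by one answer of the $k$-th best honest user. This holds at fixed confidence for crowds of up to $N/\mathrm{polylog}\,N$ users, provided that $t+1$ honest users beat guessing by a constant and honest error rates are bounded away from zero. One algorithm attains the bound for all such crowds, without knowing $t$ or the accuracies. It needs no trusted user and no gold questions.

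## 1 Introduction

Rankings are often assembled from pairwise comparisons supplied by a crowd whose members differ in accuracy. Wu et al. (2021) asked whether an algorithm that does not know these accuracies can be nearly as efficient as an oracle that queries only the best user. Their algorithm grades users on the part of the ranking already built and eliminates the weak ones. For $N$ items and $M=o(\sqrt N)$ users, they bound its cost by the order of the oracle's.

This approach assumes that past accuracy predicts future accuracy. The assumption fails when some users have a stake in the result, as on public leaderboards and review platforms. An attacker can answer perfectly until the honest users have been eliminated, and then dictate the rest of the ranking. One could instead put every question to a large committee, but that gives up the benefit of having experts. It is therefore natural to ask how much an expert is worth when it cannot be told apart from an impostor.

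In this paper, we answer this question exactly to leading order. Ranking consists of locating each item and checking that neighbouring items are in the right order. Locating can always be done at the speed of the best honest user. Checking has to be shared among users of many accuracy levels, and the share of the evidence bought at the $k$-th level is proportional to $1/k$.

**Our contributions** are as follows.

- We give a polynomial-time algorithm in which a hierarchy of randomly audited users checks a rough ranking. It adapts to the accuracies and to the number of malicious users (Theorem 4).
- We prove a matching lower bound for every admissible list of honest accuracies and every $t$. It holds even for algorithms that know both (Theorem 5).
- We characterize when malicious users cost nothing to leading order. This happens exactly when they outnumber the near-best honest users by a factor of at most $N^{o(1)}$ (Corollary 6).

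Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 describes the algorithm, Section 5 states the guarantees, and Section 6 evaluates them on an example. Section 7 concludes. Subroutines and proofs are in the appendices.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\ln^+x=\ln\max\{x,1\}$. For a margin $\Delta\in[0,\frac12)$, put $p=\frac12+\Delta$, $q=\frac12-\Delta$ and
$$\lambda(\Delta)=\ln\frac pq,\qquad I(\Delta)=p\ln(2p)+q\ln(2q),\qquad D(\Delta)=2\Delta\lambda(\Delta).$$
We use the standard inequalities $I\ge2\Delta^2$, $D\ge8\Delta^2$ and $pq\lambda^2\le4\Delta^2$. Constants in $O(\cdot)$ are absolute, except that they may depend on parameters declared fixed.

## 2 Related Work

**Active ranking and noisy sorting.** For one user, Feige et al. (1994) found the order of the sample complexity and Ren et al. (2019) gave instance-dependent bounds. Gu and Xu (2023) found the leading constant. Wu et al. (2021) introduced the multi-user problem that we start from. Jin et al. (2025) allow accuracies that vary with the pair and obtain bounds up to logarithmic factors. In all of these papers every user follows a fixed stochastic law.

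**Adversarial users.** Suh et al. (2017) and Jin et al. (2020) consider users who vote according to reversed preferences. Agarwal et al. (2020) allow corrupted comparisons. The closest adversary to ours is that of Datar et al. (2022), who estimate Bradley–Terry scores in the presence of colluding Byzantine voters. Their design is passive and their honest voters are identical. Steinhardt et al. (2016) and Vitercik et al. (2023) combine an unreliable crowd with a few trusted judgments. We know of no earlier result on the optimal cost of adaptive ranking from a crowd that is both heterogeneous and partly malicious.

**Borrowed techniques.** The split into locating and checking, and the use of random pivots, follow Gu and Xu (2023). Our binary search is a variant of that of Burnashev and Zigangirov (1974), and our checks are sequential probability ratio tests (Wald, 1945). Settling a dispute by an expensive procedure that also removes a cheater resembles player elimination in secure computation (Hirt et al., 2000). Random spot checks are a standard device. The hierarchy of checkers, the adversary in the lower bound and the resulting formula are new.

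## 3 Preliminaries and Problem Setup

### 3.1 Ranking With Honest and Malicious Users

There are $N\ge2$ items with an unknown true ranking, and $M\le N$ users. A query asks one user to compare two items. Queries may be repeated.

A set of $t\ge0$ users, fixed before the algorithm starts, is *malicious*. The others are *honest* and follow the model of Wu et al. (2021). An honest user $u$ answers each query correctly with probability $\frac12+\Delta(u)$, independently of the past. We list the honest margins as
$$\Delta_1\ge\Delta_2\ge\dots\ge\Delta_{M-t}\ge0,$$
and write $I_k=I(\Delta_k)$ and $D_k=D(\Delta_k)$.

One adversary chooses all the malicious answers. It knows the true ranking, the margins, the algorithm and the entire past, including the algorithm's past coin tosses.

**Assumption 1.** The algorithm is given $\gamma\in(0,\frac14]$ such that $\Delta_{t+1}\ge\gamma$ and $\Delta_1\le\frac12-\gamma$.

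The index $t+1$ cannot be lowered. If at most $t$ honest users have positive margin, the malicious users can imitate them with respect to the reversed ranking. No algorithm then succeeds with probability above $\frac12$ on both rankings. Datar et al. (2022) use a similar symmetry.

**Definition 2.** Fix $N$, $M$, $t$ and the list of honest margins. An algorithm is *$\delta$-correct with $T$ queries* if, with probability at least $1-\delta$, it returns the true ranking after at most $T$ queries. This must hold for every ranking, every assignment of roles to users and every adversary. The least $T$ for which such an algorithm exists is $\mathcal C_{\rm opt}$.

### 3.2 The Best-User Oracle

**Proposition 3** (Gu and Xu, 2023). *With one honest user of fixed known margin $\Delta\in(0,\frac12)$, ranking with error probability $o(1)$ requires, and can be done with, $(1\pm o(1))\big(\frac1{I(\Delta)}+\frac1{D(\Delta)}\big)N\ln N$ queries.*

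Our proofs do not use this proposition. It identifies the benchmark
$$\mathcal C_{u^*}=\Big(\frac1{I_1}+\frac1{D_1}\Big)N\ln N,$$
whose two terms pay for locating and checking. Following Wu et al. (2021), we call the excess over this benchmark the *regret*. Our question is:

> What is the smallest possible regret when any user who looks like an expert may be an impostor?

## 4 Adaptive Sampling With Audited Users

Suppose we want a checker as good as one of the top $K$ honest users. All $t$ malicious users may pose as such experts, so we may have to try about $t/K$ candidates. Random audits catch a cheating candidate after it has let polylogarithmically many errors through. Users of this quality can therefore bring the number of hidden errors down to about $t/K$. To go further we must increase $K$ and accept slower checkers. The algorithm does this in about $\ln N$ stages, which we call *rungs*.

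Let $\delta\le\frac14$ and $L=\lceil C_0\gamma^{-2}\ln(N/(\gamma\delta))\rceil$. Here $C_0$ is an absolute constant large enough that
$$\gamma^{-2}\ln(NL/\delta)\le L/1000. \tag{1}$$
Put $\eta=L^{-2}$, $\varepsilon=L^{-8}$, $\xi=L^{-13}$ and $J=\lceil\ln N\rceil$. We have not optimized these exponents.

The algorithm uses four components, which are specified in Appendix A.

1. **Referee** compares two items almost without error. It is built from the crowd itself and is expensive, so it is called rarely.
2. **Search** uses one user to find which of the $n$ gaps of a sorted list contains a given item.
3. A **post** is a sequence of tasks together with a queue of users. The first remaining user performs the tasks. Completed tasks are audited at random, and a user with a bad record is dismissed.
4. **Queue$(r)$** builds a queue of at most $rL^2$ users. With high probability, it reaches an honest user before any user that looks noticeably worse than honest rank $\lfloor t/r\rfloor+1$.

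---

**Algorithm 1: Audited-Ranking**

**Step 1 (calibrate).** Ask each user $u$ to compare items 1 and 2 a total of $L^5$ times. Let $m_u$ be the distance from $\frac12$ of the fraction of answers favouring item 1. Set
$$\hat\Delta_u=\min\{m_u-\eta,\ \tfrac12-\gamma\},\qquad S=\{u:\hat\Delta_u\ge\gamma-2\eta\}.$$
Only users in $S$ are queried from now on. Initialize Referee and use it to order items 1 and 2.

**Step 2 (sort roughly).** Make each item a pivot independently with probability $L^{-3}$. Merge-sort the pivots using Referee. Then run two posts, each with the queue $S$ in decreasing order of $\hat\Delta_u$.

- In the *locating post*, a task is to assign one non-pivot to a gap of the pivot list, using Search. The items assigned to a gap form a *bucket*.
- In the *bucket post*, a task is to insertion-sort one nonempty bucket of at most $L^4$ items, using Search. Larger buckets stay in arbitrary order.

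Concatenate the buckets and pivots into the *rough list*. Its $N-1$ consecutive pairs are called *links*. Each link is either correct or inverted.

**Step 3 (check by rungs).** Give each link the evidence value $x=0$. For $j=1,\dots,J$, run a post, called rung $j$, with Queue$(e^{J-j})$. Its tasks are the unflagged links with $x<j$.

In a task, the current user $u$ is asked about the link repeatedly. Each answer supporting the link adds $\lambda(\hat\Delta_u)$ to $x$, and each opposing answer subtracts it. The task ends when $x\ge j$. If this has not happened after $L^3$ answers, the task ends and the link is *flagged* and sent to Referee.

**Step 4 (final check).** Fill $g=\lceil8\ln(8/\delta)\rceil$ seats by independent uniform draws from $S$. Each seat votes on every unflagged link, by the majority of $\lceil42\gamma^{-2}\ln L\rceil$ fresh answers. Whenever a vote opposes a link, send the link to Referee. Stop using a seat once Referee has overruled it more than $2NL^{-21}+L$ times.

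**Step 5 (repair).** Regard a link as inverted exactly when Referee has said so. Scan the rough list with a stack. Compare the next item with the top of the stack, calling Referee only if the two do not form a link. If they are in order, or the stack is empty, push the item. Otherwise pop the top and set both items aside. Finally, insert the items set aside into the stack by binary search with Referee, and return the result.

---

An audit evaluates one or two *tests*. A test assigns to each task a relevance indicator $\rho\in\{0,1\}$ and a loss $Y$. In the table below, $u$ is the user performing the task, $\tau$ is the number of answers it gives, and $x,x'$ are the evidence before and after the task.

| Post | Test | $\rho$ | $Y$ |
|---|---|---|---|
| Locating | error | $1$ | $\mathbf 1\{\text{wrong gap}\}-\varepsilon$ |
| Locating | cost | $1$ | $\big(\tau-\ln(2n/\xi)/I(\hat\Delta_u)\big)/L$ |
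| Bucket | error | $1$ | $\mathbf 1\{\text{wrong order}\}-\varepsilon$ |
| Rung $j$ | cost | $\mathbf 1\{\text{link correct}\}$ | $\rho\,\big(\tau-(x'-x)/D(\hat\Delta_u)\big)/L^4$ |
| Rung $j$ | leak | $\mathbf 1\{\text{link inverted}\}$ | $\rho\,\gamma e^{-j}(e^{x'}-e^{x})$ |

Auditing a task takes at most $L^4$ calls to Referee.

## 5 Theoretical Analysis

Define
$$\mathcal C^*=\mathcal C_{u^*}+N\Gamma,\qquad \Gamma=\sum_{k=2}^{t}\ln\frac k{k-1}\,\Big(\frac1{D_k}-\frac1{D_1}\Big). \tag{2}$$
Replacing $\ln\frac k{k-1}$ by $\frac1k$ changes $\Gamma$ by $O(\gamma^{-2})$.

### 5.1 Sample Complexity of Algorithm 1

**Theorem 4.** *Under Assumption 1, for every $\delta\le\frac14$, Algorithm 1 is $\delta$-correct with*
$$\mathcal C^*+O\big(N\gamma^{-2}\ln L\,\ln(1/\delta)+ML^{25}\big)$$
*queries. Its only inputs are $N$, $M$, $\gamma$ and $\delta$.*

The proof is in Appendix B.1.

### 5.2 A Matching Lower Bound

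**Theorem 5.** *Fix any $t$ and any honest margins satisfying Assumption 1, and define $L$ with $\delta=\frac14$. If an algorithm is $\frac12$-correct with $T$ queries, then*
$$T\ge\mathcal C^*-O(N\gamma^{-2}\ln L).$$
*This holds even if the algorithm knows $t$ and the list of margins.*

The proof is in Appendix B.2. The adversary gives the $k$-th best honest user a number of imitators proportional to $1/k$. They lie about a sparse random set of adjacent pairs. These sets are nested, and imitators of better users lie about more pairs. All imitators stop lying about a pair once it has been queried often, so a discovered error cannot be used to screen them.

### 5.3 Comparison With the Oracle

Let $K_\alpha$ be the number of honest users with margin at least $\Delta_1-\alpha$.

**Corollary 6.** *Fix $\gamma$ and $\delta\le\frac14$, and let $N\to\infty$ along crowds that satisfy Assumption 1 and have $M\le N/(\ln N)^{25}$. Then*
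$$\mathcal C_{\rm opt}=\mathcal C_{u^*}+N\Gamma\pm O(N\ln\ln N).$$
*Moreover, $\mathcal C_{\rm opt}=(1+o(1))\,\mathcal C_{u^*}$ if and only if $t\le K_\alpha N^{o(1)}$ for every fixed $\alpha>0$.*

*Proof.* Here $L=\Theta(\ln N)$, so Theorems 4 and 5 give the first claim. On $[\gamma,\frac12-\gamma]$, the derivative of $-1/D$ lies between two positive constants $a$ and $b$. Splitting the sum in (2) at $k=K_\alpha$ gives
$$a\alpha\ln^+(t/K_\alpha)\le\Gamma\le b\big(\alpha\ln N+\ln^+(t/K_\alpha)\big).$$
So $\Gamma=o(\ln N)$ exactly when $\ln^+(t/K_\alpha)=o(\ln N)$ for every $\alpha>0$. ∎

**Remark 7.** A single honest expert keeps its full leading-order value against $N^{o(1)}$ impostors, although the algorithm never learns for certain who is honest. Even a constant fraction of malicious users is free if, for each $\alpha$, a constant fraction of the crowd is honest and within $\alpha$ of the best.

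**Remark 8.** The locating term $N\ln N/I_1$ does not depend on $t$. Honest users of rank above $t$ do not appear in (2) at all when $t\ge1$.

## 6 A Numerical Example

We evaluate formula (2) on a crowd with two accuracy levels; we report no simulations. Let $0\le a,b<1$. Suppose $N^a$ honest experts are correct with probability $0.9$, and $N^b$ users are malicious. Suppose another $N^b+1$ honest users are correct with probability $0.55$.

| Setting | Coefficient of $N\ln N$ |
|---|---|
| Oracle with one trusted expert | $3.29$ |
| Optimum with no trusted user (Algorithm 1) | $3.29+49.26\max\{b-a,0\}$ |
| Oracle with one trusted ordinary user | $249.5$ |

The cost is flat until the impostors outnumber the experts, and then grows linearly in the exponent of their ratio. Even in the worst case, untrusted experts reduce the cost by a factor of more than four compared with a trusted ordinary user.

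## 7 Conclusions

We found the sample complexity of exact ranking from a heterogeneous crowd with colluding users, up to lower-order terms. It is attained by locating items with the best available user and checking them through a hierarchy of audited users.

The result is asymptotic, and our lower-order terms are too large for practical use. Three cases remain open: polynomially small $\delta$, crowds larger than $N/\mathrm{polylog}\,N$, and adversaries that corrupt users during the run.

## Appendix A. More Details About the Algorithm

Call an event *negligible* if its probability is at most $2e^{-\gamma^2L/2}$. The analysis of Algorithm 1 excludes $O(N^3+L)$ negligible events. By (1), their total probability is at most $\delta/2$.

We use two standard facts.

- **Ville's inequality.** A nonnegative supermartingale that starts at or below 1 ever reaches $z$ with probability at most $1/z$.
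- **Chernoff's bound.** A binomial variable with mean at most $\mu$ exceeds $2\mu+L$ with probability at most $e^{-L}$.

By Hoeffding's inequality, outside negligible events every honest user satisfies
$$\Delta(u)-2\eta\le\hat\Delta_u\le\Delta(u). \tag{3}$$
We condition on such a calibration. Then $S$ contains the top $t+1$ honest users, so a strict majority of $S$ is honest. Every $u\in S$ has $\hat\Delta_u\in[\gamma/2,\frac12-\gamma]$, and hence $\lambda(\hat\Delta_u)\le\ln(1/\gamma)$.

### A.1 Referee

Initialize a set $G$ by $L$ independent uniform draws from $S$. The *verdict* of a user on a pair is the majority of $L$ answers. It is computed when first needed and then stored.

To compare two items, collect the verdicts of $G$. If they agree, return that verdict. Otherwise collect the verdicts of all of $S$, return their majority, and remove from $G$ everyone who disagreed with it.

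**Lemma 9.** *Outside negligible events, Referee is always right, and $c$ calls use at most $(c+M)L^2$ queries.*

*Proof.* The set $G$ contains an honest user except with probability $2^{-L}$. Each of the at most $MN^2$ honest verdicts is wrong with probability at most $e^{-\gamma^2L/2}$. Exclude these events.

A poll of $S$ is then right, so honest users never leave $G$. Unanimous verdicts of $G$ are therefore right too. Each poll of $S$ costs at most $ML$ queries and shrinks $G$, so there are at most $L$ polls. ∎

From now on we analyze the run in which Referee makes the same queries but always returns the truth. The proof of Lemma 9 applies to that run, and shows that it coincides with the real run outside negligible events.

### A.2 Search

The input is a user $u$, an item, and a list with gaps $1,\dots,n$. Boundary $c\in\{0,\dots,n\}$ separates the gaps $h\le c$ from the gaps $h>c$. For a given boundary, put $s_h=1$ if $h\le c$ and $s_h=-1$ otherwise.

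Querying a boundary means comparing the item with the list element there. This gives a noisy report $\sigma\in\{\pm1\}$ of $s_*$, where $*$ denotes the true gap. At boundaries $0$ and $n$ the value $s_*$ is known. There we ask $u$ about items 1 and 2, and set $\sigma=s_*$ exactly when the answer is right.

Start with weights $w_h=1/n$, and repeat the following steps.

1. The imbalance $\sum_hs_hw_h$ increases with $c$ from a negative to a positive value. Randomize between the two consecutive boundaries where it changes sign, so that its mean is zero.
2. Query the chosen boundary and multiply each $w_h$ by $1+2\hat\Delta_u\sigma s_h$. Do not normalize.
3. If some weight is at least $1/\xi$, return its gap.

After $\lceil3\hat\Delta_u^{-2}\ln(n/\xi)\rceil$ queries, stop and return any gap. By (1), this limit is at most $L$.

**Lemma 10.** *If $u\in S$ is honest and the list is sorted, Search errs with probability at most $2\xi$. Its expected number of queries is at most $\ln(2n/\xi)/I(\hat\Delta_u)$.*

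*Proof.* Write $\Delta=\Delta(u)$ and $\hat\Delta=\hat\Delta_u$, so $\hat\Delta\le\Delta$. The increments of $\ln w_*$ are independent and identically distributed, with mean at least $I(\hat\Delta)$. The walk starts at $-\ln n$ and never exceeds $\ln(2/\xi)$. Wald's identity gives the bound on the expected length.

In one step, the total weight of the wrong gaps changes in expectation by
$$4\Delta\hat\Delta\;\mathbb E\Big[s_*\sum_{h\ne*}s_hw_h\Big].$$
Only one gap has a random sign, so one of the two factors inside the expectation is deterministic. The mean imbalance is zero, so $\mathbb E\sum_{h\ne*}s_hw_h=-w_*\mathbb Es_*$. The expected change is therefore $-4\Delta\hat\Delta w_*(\mathbb Es_*)^2\le0$. By Ville's inequality, a wrong gap reaches weight $1/\xi$ with probability at most $\xi$.

Finally, each step multiplies $\mathbb Ew_*^{-1/2}$ by at most
$$\tfrac12\Big(\sqrt{1+2\hat\Delta}+\sqrt{1-2\hat\Delta}\Big)\le e^{-\hat\Delta^2/2}.$$
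So the probability that $w_*$ stays below $1/\xi$ for $m$ steps is at most $\sqrt{n/\xi}\,e^{-m\hat\Delta^2/2}$. At the query limit this is at most $\xi$. ∎

### A.3 Posts

A post keeps one score for each user and test, initially zero. After a task is complete, a fresh coin selects it for audit with probability $\varepsilon$. An audit adds $Y-\varepsilon\rho$ to the current user's score for each test. If one of these scores exceeds $L/\varepsilon$, the user is dismissed from this post. If the queue runs out, the algorithm fails.

Call a test *fair* if the following hold:

- $\rho$ is determined by the true ranking and the history before the task;
- $|Y|\le\rho$;
- $\mathbb E[Y\mid\text{past}]\le0$ whenever the user is honest.

**Lemma 11.** *Suppose all tests of a post are fair, and its first honest user has position $m$ in the queue. Outside negligible events, that user is never dismissed, and each test satisfies*
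$$\sum_{\text{tasks}}Y\le2\varepsilon\sum_{\text{tasks}}\rho+6mL^{17}.$$

*Proof.* Let $Z=Y-\varepsilon\rho$, and let $A$ indicate an audit. For an honest user, Hoeffding's lemma gives $\mathbb E[e^{\varepsilon Z}\mid\text{past}]\le1$. Thus $\exp(\varepsilon\cdot\text{score})$ is a supermartingale, and the score ever exceeds $L/\varepsilon$ with probability at most $e^{-L}$.

Exclude this event for each test. At most $m$ users then serve, and each ends with a score of at most $L/\varepsilon+1$. Hence $\sum AZ\le2mL/\varepsilon$.

Put $s=\varepsilon/4$. The audit coin is independent of the completed task, and $|Z|\le2\rho$. Conditionally on everything up to the end of the task,
$$\mathbb Ee^{-sAZ}\le\exp\big(\varepsilon(e^{-sZ}-1)\big)\le\exp\big(\varepsilon(-sZ+4s^2\rho)\big).$$
By Ville's inequality, except with probability $e^{-L}$,
$$\varepsilon s\sum Z-4\varepsilon s^2\sum\rho-s\sum AZ\le L.$$
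It follows that $\sum Z\le\varepsilon\sum\rho+6mL/\varepsilon^2$, which is the claim. ∎

**Lemma 12.** *All five tests of Section 4 are fair.*

*Proof.* The two locating tests are fair by Lemma 10 and (1). An honest bucket sort makes at most $L^4$ searches, so it fails with probability at most $2\xi L^4\le\varepsilon$.

Consider rung $j$ and write $\hat\lambda=\lambda(\hat\Delta_u)$. We have $\tau\le L^3$, $|x'-x|/D(\hat\Delta_u)\le\tau/\gamma$ and $x,x'\le j+\ln(1/\gamma)$. So $|Y|\le\rho$ in both tests.

Now let $u$ be honest. On a correct link, each step has mean $2\Delta(u)\hat\lambda\ge D(\hat\Delta_u)$. Wald's identity then gives $\mathbb EY\le0$ for the cost test. On an inverted link, each step multiplies $e^x$ in expectation by
$$(\tfrac12-\Delta(u))e^{\hat\lambda}+(\tfrac12+\Delta(u))e^{-\hat\lambda}\le1.$$
Optional stopping gives $\mathbb EY\le0$ for the leak test. ∎

### A.4 Queues

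Let $r\ge1$. For each level $\ell=0,\dots,\lceil\log_2M\rceil$, keep each user of $S$ independently with probability $2^{-\ell}$. List the $\lceil6rL\rceil$ kept users with the largest $\hat\Delta_u$ in decreasing order, or all of them if there are fewer. Queue$(r)$ concatenates these lists in order of $\ell$, keeping only the first occurrence of each user. By (1), its length is at most $rL^2$.

**Lemma 13.** *Let $K=\lfloor t/r\rfloor+1$. Outside negligible events, Queue$(r)$ contains an honest user. Moreover, every user up to and including the first honest one has $\hat\Delta_u\ge\Delta_K-2\eta$.*

*Proof.* The top $K$ honest users lie in $S$, because $K\le t+1$. Let $\ell^*$ be the least level with $K2^{-\ell^*}\le2L$. At each level $\ell\le\ell^*$, either $\ell=0$ or $K2^{-\ell}>L$. So one of these $K$ users is kept at that level, except with probability $e^{-L}$.

At level $\ell^*$, the expected number of malicious users kept is at most $2Lt/K\le2rL$. By Chernoff's bound, at most $5rL$ are kept. The list of that level therefore contains an honest user.

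Let $u$ be a user with no honest user before it in the queue. It first occurs at some level $\ell\le\ell^*$. Let $v$ be a top-$K$ honest user kept at that level. If $\hat\Delta_v>\hat\Delta_u$, then $v$ would precede $u$. Hence $\hat\Delta_u\ge\hat\Delta_v\ge\Delta_K-2\eta$. ∎

## Appendix B. Proof of Main Results

For $s\ge0$, define
$$f(s)=1/D_{\lfloor te^{-s}\rfloor+1},$$
and put $f(s)=f(0)$ for $s<0$. The function $f$ is nonincreasing and at most $1/(8\gamma^2)$. For $2\le k\le t$, the index equals $k$ on a subinterval of $[0,\ln N]$ of length $\ln\frac k{k-1}$. It equals 1 almost everywhere else on $[0,\ln N]$. Therefore
$$\mathcal C^*=\frac{N\ln N}{I_1}+NV,\qquad V=\int_0^{\ln N}f(s)\,ds. \tag{4}$$

### B.1 Proof of Theorem 4

We exclude the negligible events of Appendix A, and further ones as they arise.

On $[\gamma/2,\frac12-\gamma]$ we have $I,D\ge\gamma^2/2$ and $I',D'\le4/\gamma$. Lowering a margin by $2\eta$ within this interval thus raises $1/I$ and $1/D$ by at most some $\zeta=O(\gamma^{-5}\eta)$. By (1), $\zeta\ln(NL)=O(1/\gamma)$.

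**The rough list.** Outside negligible events, there are at most $2N/L^3+L$ pivots, and every $L^4$ consecutive items of the true ranking include a pivot.

By Lemma 11, every user who serves in Step 2 has $\hat\Delta_u\ge\Delta_1-2\eta$. The cost test bounds the queries made in locating tasks by
$$N\ln\frac{2(N+1)}\xi\Big(\frac1{I_1}+\zeta\Big)+L(2\varepsilon N+6ML^{17})=\frac{N\ln N}{I_1}+O(N\gamma^{-2}\ln L+ML^{18}). \tag{5}$$
The query limit of Search bounds the cost of all bucket tasks by $O(N\gamma^{-2}\ln L)$.

By the error tests, each of the two posts gets at most $3\varepsilon N+6ML^{17}$ tasks wrong. Call an item *bad* if its bucket contains a wrongly assigned item or was sorted wrongly. This includes all items in oversized buckets. Each wrong task accounts for at most $L^4$ bad items, so the number of bad items is at most
$$U=6N/L^4+12ML^{21}.$$
Deleting the bad items leaves a correctly sorted list. In particular, at most $2U$ links are inverted.

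**Few inverted links survive the rungs.** Let $\Phi_j$ be the sum of $e^x$ over the inverted links that are unflagged after rung $j$. Then $\Phi_0\le N$.

Every link entering rung $j$ has $x\ge j-1$. So the leak test at that rung has $\sum\rho\le e^{1-j}\Phi_{j-1}$. The queue has length at most $e^{J-j}L^2$. Lemma 11 now gives
$$\Phi_j\le\Phi_{j-1}+\frac{e^j}\gamma\sum Y\le\Big(1+\frac{2e\varepsilon}\gamma\Big)\Phi_{j-1}+\frac{6e^JL^{19}}\gamma.$$
Since $(1+2e\varepsilon/\gamma)^J\le2$, we obtain $\Phi_J\le2N+12Je^JL^{19}/\gamma$. Each surviving inverted link contributes at least $e^J\ge N$ to $\Phi_J$. Hence at most $L^{20}$ inverted links remain unflagged.

**The cost of the rungs.** By Lemmas 11 and 13, each user serving at rung $j$ satisfies
$$1/D(\hat\Delta_u)\le f(J-j)+\zeta.$$
Fix a correct link, and consider its tasks with $x'>x$. Their intervals $[x,x']$ have disjoint interiors and lie in $[0,J+\ln(1/\gamma)]$. A point $z$ in the interval of rung $j$ satisfies $z\ge j-1$, so $f(J-j)\le f(J-1-z)$. Summing over all tasks of this link,
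$$\sum\frac{x'-x}{D(\hat\Delta_u)}\le\int_0^{J+\ln(1/\gamma)}\big(f(J-1-z)+\zeta\big)\,dz\le V+O(\gamma^{-2}\ln L).$$
Now sum over links and apply Lemma 11 to the $J$ cost tests. Their slack adds at most $JL^4(2\varepsilon N+6ML^{17})$. The tasks on correct links therefore use at most
$$NV+O(N\gamma^{-2}\ln L+ML^{22}) \tag{6}$$
queries. The tasks on inverted links use at most $2UJL^3=O(N+ML^{25})$.

Each flag consumes $L^3$ queries, and (6) is $O(NL+ML^{22})$. So the number of flagged links is $O(N/L^2+ML^{21})$.

**The final check.** More than half of $S$ is honest. By Hoeffding's inequality, at least $g/4$ seats are honest except with probability $e^{-g/8}\le\delta/8$.

Honest votes are independent, and each is wrong with probability at most $L^{-21}$. By Chernoff's bound, outside negligible events no honest seat is stopped. Since $g/4\ge1+\ln(8/\delta)$, the probability that some surviving inverted link receives no opposing vote is at most
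$$L^{20}L^{-21g/4}\le\delta/8.$$
Otherwise Referee has seen every inverted link.

The votes cost $O(N\gamma^{-2}\ln L\ln(1/\delta))$ queries. They cause at most $g(2U+2NL^{-21}+L+1)$ calls to Referee, where $g\le L$.

**The repair.** The status of every link is now known correctly, so the stack stays sorted and the output is the true ranking.

The pairs set aside are disjoint inversions of the rough list, so each contains a bad item. There are thus at most $U$ of them. During the scan, Referee is needed only immediately after a pair is set aside. Step 5 therefore makes $O(UL)$ calls.

**The remaining queries.** Calibration costs $ML^5$. There are at most $LN$ tasks in all, so outside a negligible event at most $2\varepsilon LN+L$ are audited. Audits, pivots, flags and Steps 4 and 5 together make $O(N/L^2+ML^{22})$ calls to Referee. By Lemma 9, these cost $O(N+ML^{24})$ queries.

Adding all of these costs to (5) and (6), and using (4), gives the stated bound. The excluded events have total probability at most $\delta/2+\delta/4$. ∎

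### B.2 Proof of Theorem 5

We may assume $T\le\mathcal C^*$, and note that $\mathcal C^*\le N\gamma^{-2}\ln N\le NL/1000$. We may also assume $N\ge L^{10}$, since otherwise the error term covers all of $\mathcal C^*$. Truncate and pad the algorithm so that it makes exactly $T$ queries.

We need one concentration bound. Let $X_1,\dots,X_T$ be adapted variables with conditional means $\mu_s$. Suppose that $X_s-\mu_s\le1$ and that the conditional variance of $X_s$ is at most $2\mu_s$. Then, except with probability $e^{-L}$,
$$\sum X_s\le(1+2/L)\sum\mu_s+L^2. \tag{7}$$
Indeed, $e^z\le1+z+z^2$ for $z\le1$. So $\exp\big(\sum(X_s-\mu_s)/L-2\sum\mu_s/L^2\big)$ is a supermartingale, and Ville's inequality applies.

**The adversary.** For $k\in[M-t]$, put
$$c_k=\lfloor t/(kL)\rfloor,\qquad r_k=\lfloor t/(kL^5)\rfloor.$$
Note that $\sum_kc_k\le t(1+\ln N)/L\le t$. Fix disjoint groups of users, with $c_k+1$ users in group $k$. A uniformly random member of group $k$ is honest with margin $\Delta_k$, and the others are malicious. Users outside all groups are malicious and answer by fair coins.

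Draw the ranking $\pi$ uniformly. *Position* $i\in[N-1]$ holds the pair of items ranked $i$ and $i+1$. Give each position an independent label $R_i$, uniform on $[N]$. Call the position *marked* if $R_i\le r_1$. Call a query *early* if it is among the first $L^2$ queries on its pair, counted over all users.

A query to group $k$ is *targeted* if it is early and concerns a position $i$ with $R_i\le r_k$. A malicious member of group $k$ is correct with probability $\frac12-\Delta_k$ on targeted queries, and with probability $\frac12+\Delta_k$ on all others.

**An ideal experiment.** In the ideal experiment, the honest member of each group follows the same rule as the malicious members. The real and ideal experiments can be coupled to agree until a targeted query reaches an honest user.

In the ideal experiment, the identities of the honest users are independent of $\pi$, $R$ and the transcript. A targeted query to group $k$ at position $i$ has $k\le t/(R_iL^5)$. It therefore reaches the honest member with conditional probability
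$$\frac1{c_k+1}\le\frac{kL}t\le\frac1{R_iL^4}.$$
Each position receives at most $L^2$ targeted queries. So the experiments differ with probability at most
$$\sum_iL^{-2}\,\mathbb E[1/R_i]\le(1+\ln N)/L^2\le1/L.$$

From now on we work in the ideal experiment. Fix the algorithm's coins so that it succeeds with probability at least $\frac12-\frac1L$. The state $\omega=(\pi,R)$ is uniformly distributed. Write $P_\omega(y)$ for the probability of the answer sequence $y$ in state $\omega$, and $\hat\pi(y)$ for the output.

Call a query a *checking query* if its pair occupies an unmarked position. Call all other queries *locating queries*. We bound the two counts separately.

**Locating queries.** Define a reference law $Q$ on answer sequences as follows. Independently for each pair of items, with probability $1-2/L$ all answers on that pair are fair coins. Otherwise the pair receives a uniformly random orientation, which group $k$ reports with margin $\Delta_k$. Users outside the groups always toss fair coins.

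For a locating query $s$, let $X_s$ be the logarithm of twice the conditional probability of its answer under $\omega$. Put $X_s=0$ for checking queries. To bound $Q(y)$ from below, keep only the true orientation on unmarked positions, and only the fair coin on the other queried pairs. This gives
$$\ln\frac{P_\omega(y)}{Q(y)}\le\sum X_s+N\ln L+\frac{4T}L.$$
Summing over $y$, and over the states with $\pi=\hat\pi(y)$, also gives
$$\Pr\big(\hat\pi=\pi,\ P_\omega(y)<N!\,Q(y)/L\big)\le1/L.$$

For a locating query to group $k$, the variable $X_s$ is at most $\ln2$. Its mean is $I_k\le I_1$ and its variance is at most $4\Delta_k^2\le2I_k$. So (7) applies. On success, and outside events of total probability $1/L+e^{-L}$, the number $T_{\rm loc}$ of locating queries satisfies
$$(1+2/L)I_1T_{\rm loc}\ge\ln N!-(N+1)\ln L-N-L^2.$$
Hence
$$T_{\rm loc}\ge\frac{N\ln N}{I_1}-O(N\gamma^{-2}\ln L). \tag{8}$$

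**Checking queries.** Call position $i$ *clean* if none of the positions $i-1,i,i+1$ is marked, and its pair is queried at most $L^2$ times.

The expected number of marked positions is at most $r_1\le N/L^5$. So there are at most $N/L^4$ of them, except with probability $1/L$. At most $T/L^2$ pairs are queried more than $L^2$ times. The number $n_c$ of clean positions is then at least $N(1-1/L)$.

For an unmarked position $i$ and $r\in[N]$, consider the early queries on that position made to groups with $r_k<r$. Let $\Lambda_i(r)$ be the sum of $\pm\lambda(\Delta_k)$ over these queries, with the plus sign for a correct answer.

For a clean $i$, form the state $\omega^{i,r}$ by swapping the two items at position $i$ and setting $R_i=r$. The swap changes the order of only this pair. It also changes which pairs occupy positions $i\pm1$, but those positions are unmarked. So answers on all other pairs keep their law.

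On the swapped pair, all queries are early. Groups with $r_k\ge r$ now lie about it, so they also keep their law. The remaining groups reverse theirs. Therefore
$$P_{\omega^{i,r}}(y)=P_\omega(y)\,e^{-\Lambda_i(r)}.$$

Fix $y$. A given state equals $\omega^{i,r}$ for at most $N$ triples $(\omega,i,r)$ with $\pi=\hat\pi(y)$, because only the old label $R_i$ is undetermined. Since all states are equally likely,
$$\mathbb E\Big[\mathbf 1\{\hat\pi=\pi\}\sum_{i\text{ clean}}\sum_{r=1}^Ne^{-\Lambda_i(r)}\Big]\le N.$$
By Markov's inequality, on success and outside an event of probability $1/L$,
$$\sum_{i\text{ clean}}\sum_{r=1}^Ne^{-\Lambda_i(r)}\le NL. \tag{9}$$

Let $n_k$ be the number of early checking queries to group $k$, and put
$$W(r)=\sum_{k:\,r_k<r}n_kD_k.$$
This is nondecreasing in $r$. An increment $\pm\lambda(\Delta_k)$ has mean $D_k$ and variance at most $16\Delta_k^2\le2D_k$. It exceeds its mean by at most $2q\ln(1/q)<1$, where $q=\frac12-\Delta_k$. So (7) bounds the sum of $\Lambda_i(r)$ over unmarked positions, for each $r$.

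Given $\omega$, each $e^{-\Lambda_i(r)}$ has mean one. So $\Lambda_i(r)\ge-L$ except with probability $e^{-L}$. At most $N/L$ positions are not clean. Outside further events of total probability $(N^2+N)e^{-L}$, we conclude that
$$\sum_{i\text{ clean}}\Lambda_i(r)\le(1+2/L)W(r)+2N\qquad\text{for all }r\in[N].$$

Apply Jensen's inequality to the terms of (9) whose second index is at most $r$. This gives
$$NL\ge n_c\,r\exp\Big(-\frac{(1+2/L)W(r)+2N}{n_c}\Big).$$
Using $n_c\ge N(1-1/L)$ and (1), we obtain
$$W(r)\ge N(\ln r-2\ln L)\qquad\text{for all }r\in[N]. \tag{10}$$

It remains to turn (10) into a number of queries. Let $s\in[3\ln L,\ln N]$ and $r=\lfloor e^s\rfloor$. If $r_k<r$, then $k>te^{-s}L^{-5}$, and so $1/D_k\ge f(s+5\ln L)$. By (10), the groups with this last property have $\sum n_kD_k\ge N(s-3\ln L)$.

Since $f$ is nonincreasing, for every $z>0$ we get
$$\sum_{k:\ 0<D_k<1/z}n_kD_k\ \ge\ N\,\big|\{s\in[3\ln L,\ln N]:f(s+5\ln L)>z\}\big|,$$
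where $|\cdot|$ denotes length. Integrating over $z$ gives
$$\sum_kn_k\ge N\int_{3\ln L}^{\ln N}f(s+5\ln L)\,ds\ge NV-N\gamma^{-2}\ln L. \tag{11}$$

**Conclusion.** The excluded events have total probability at most $3/L+(N^2+N+1)e^{-L}$, which is less than $\frac12-\frac1L$. So some successful outcome satisfies both (8) and (11). These bounds count disjoint sets of queries. Adding them and using (4) proves the theorem. ∎

## References

- A. Agarwal, S. Agarwal, S. Khanna and P. Patil (2020). Rank aggregation from pairwise comparisons in the presence of adversarial corruptions. *ICML*.
- M. V. Burnashev and K. Sh. Zigangirov (1974). An interval estimation problem for controlled observations. *Problems of Information Transmission* 10.
- A. Datar, A. Rajkumar and J. Augustine (2022). Byzantine spectral ranking. *NeurIPS*. arXiv:2211.07902.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal (1994). Computing with noisy information. *SIAM Journal on Computing* 23.
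- Y. Gu and Y. Xu (2023). Optimal bounds for noisy sorting. *STOC*. arXiv:2302.12440.
- M. Hirt, U. Maurer and B. Przydatek (2000). Efficient secure multi-party computation. *ASIACRYPT*.
- T. Jin, Y. Wu, Q. Gu and F. Farnoud (2025). Ranking with multiple oracles: From weak to strong stochastic transitivity. *ICML*, PMLR 267.
- T. Jin, P. Xu, Q. Gu and F. Farnoud (2020). Rank aggregation via heterogeneous Thurstone preference models. *AAAI*. arXiv:1912.01211.
- W. Ren, J. Liu and N. B. Shroff (2019). On sample complexity upper and lower bounds for exact ranking from noisy comparisons. *NeurIPS*. arXiv:1909.03194.
- J. Steinhardt, G. Valiant and M. Charikar (2016). Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. *NIPS*. arXiv:1606.05374.
- C. Suh, V. Y. F. Tan and R. Zhao (2017). Adversarial top-$K$ ranking. *IEEE Transactions on Information Theory* 63.
- E. Vitercik, M. Zampetakis and D. Zhang (2023). Sorting from crowdsourced comparisons using expert verifications. arXiv:2310.14113.
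- A. Wald (1945). Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics* 16.
- Y. Wu, T. Jin, H. Lou, P. Xu, F. Farnoud and Q. Gu (2021). Adaptive sampling for heterogeneous rank aggregation from noisy pairwise comparisons. arXiv:2110.04136.
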